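# FLUCTUATION BOUNDS OUTSIDE A FEW TIME WINDOWS FOR TSENG-TYPE PRIMAL-DUAL METHODS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow rotations rule out any uniform bound on the number of $\varepsilon$-fluctuations of Tseng's splitting method. We show that in dimension $d$ this failure is confined to $\lfloor d/2\rfloor$ time windows. For a solvable monotone inclusion, step sizes in the usual range and summable errors, the iterates (indexed from a point where the remaining errors are small) have $O(dR^2/\varepsilon^2)$ fluctuations outside $\lfloor d/2\rfloor$ intervals $[T,\Lambda T^2]$. Here $R$ bounds the initial distance to a solution plus the total error, and $\Lambda$ is polynomial in $dR/\varepsilon$. The number of windows is optimal and, for this number, so is the exponent of $T$. The order $dR^2/\varepsilon^2$ is optimal for $d\ge9$ and $\varepsilon\le R/100$. For the primal-dual method of Combettes and Pesquet applied to convex minimization in dimensions $d_1,d_2$, the optimal number of windows drops to $\min\{d_1,d_2\}$, with polynomially many fluctuations outside them.

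**Keywords:** Tseng's algorithm, primal-dual splitting, monotone inclusions, fluctuations, metastability

**MSC2010 Classification:** 47J25, 47H05, 49M27, 03F10.

## 1. Introduction

This paper studies how often, and at which times, Tseng's algorithm and the primal-dual method of Combettes and Pesquet [5] can oscillate. Kohlenbach and Pischke [10] note that these methods have in general no computable rate of convergence, even in finite dimension. They construct instead a rate of metastability, that is, a bound on $n$ in

$$\forall\varepsilon>0\ \forall g\in\mathbb N^{\mathbb N}\ \exists n\ \forall i,j\in[n;n+g(n)]\ (\|x_i-x_j\|<\varepsilon).$$

A bound on the number of $\varepsilon$-fluctuations lies between these two kinds of information (see [1, 11]). No uniform bound of this kind exists here, because a rotation of small frequency $\omega$ makes the iterates circle from about time $\omega^{-1}$ until about time $\omega^{-2}$. We ask whether episodes of this duration are the only obstruction, and how many of them a nonlinear problem can produce.

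In dimension $d$, the answer is $\lfloor d/2\rfloor$. Under the usual assumptions for convergence, and once the remaining errors are small, deleting $\lfloor d/2\rfloor$ index intervals $[T,\Lambda T^2]$ leaves $O(dR^2/\varepsilon^2)$ fluctuations (cf. Theorem 3.7). Given the bounds on step sizes and norms, only the positions of these windows depend on the operators. Linear examples show that neither the number of windows nor, for this number, the exponent of $T$ can be lowered (cf. Proposition 3.9). A nonlinear example attains the order $dR^2/\varepsilon^2$ for $d\geq9$ and $\varepsilon\le R/100$ (cf. Proposition 3.10).

For the primal-dual method, this count distinguishes convex minimization from general monotone inclusions. With primal and dual dimensions $d_1,d_2$, general operators need $\lfloor(d_1+d_2)/2\rfloor$ windows. Subdifferentials need exactly $\min\{d_1,d_2\}$, with a larger polynomial bound on the remaining fluctuations (cf. Theorem 4.3 and Remark 4.4). For subdifferentials we also treat a single finite-dimensional component when the other space is arbitrary (cf. Theorem 4.1).

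The closest earlier results are the rates of metastability in [10], which rest on the analysis of Fejér monotone sequences by Kohlenbach, Leuştean and Nicolae [9]. That analysis was recently extended to stochastic processes [13] and to continuous time [6]. Such rates locate one interval without fluctuations, whereas our bounds constrain the whole orbit. They also yield rates of metastability which, in fixed dimension and without errors, are polynomial in $1/\varepsilon$ when $g(n)\le(n+1)^a$ with $a<1$ (cf. Corollary 3.8). Fluctuation bounds without exceptions are known for linear ergodic averages [1, 8], and follow for finite-dimensional convex gradient flows from the length estimate of Manselli and Pucci [12].

The proof has two parts. Late displacements are almost differences of approximate zeros, so the early orbit has small variation in their directions. Moreover, a monotone operator cannot sustain oscillation along a single direction. Going backwards in time, each window therefore uses up two dimensions.

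Section 2 fixes terminology, Section 3 treats Tseng's algorithm, and Section 4 treats the primal-dual method.

## 2. Preliminaries

Hilbert spaces are real, and we refer to [3] for monotone operators, their resolvents $J_M=(\mathrm{Id}+M)^{-1}$ and parallel sums $\Box$. We put $[m;n]:=[m,n]\cap\mathbb N$. Let $M$ be maximally monotone with $0\in M0$, and let $y'=J_{\gamma M}y$. Then $v':=(y-y')/\gamma\in My'$, and monotonicity gives

$$\|y'\|^2+\|y-y'\|^2\le\|y\|^2,\qquad \|v'\|\le\|v\|\ \text{ for all }v\in My.\tag{1}$$

**Definition 2.1.** An *$\varepsilon$-fluctuation* of a sequence $(a_n)$ is a pair $m<n$ with $\|a_n-a_m\|\ge\varepsilon$. Pairs $(m_i,n_i)$ are *non-overlapping* if $n_i\le m_{i+1}$ for all $i$. For $I\subseteq\mathbb N$, let $\mathrm{fl}_\varepsilon(I)$ be the supremum of the sizes of non-overlapping families of $\varepsilon$-fluctuations with all indices in $I$. A *$\Lambda$-window* is an interval $[T,\Lambda T^2]$ with an integer $T\ge1$. The sequence has *at most $F$ $\varepsilon$-fluctuations outside $s$ $\Lambda$-windows* if $\mathrm{fl}_\varepsilon(\mathbb N\setminus U)\le F$ for some union $U$ of at most $s$ such windows.

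At most one pair of a non-overlapping family starts in a given interval and ends beyond it. So if $I$ is covered by intervals $J_1,\dots,J_l$, then

$$\mathrm{fl}_\varepsilon(I)\le l+\sum_{i}\mathrm{fl}_\varepsilon(J_i).\tag{2}$$

Given a threshold $\eta>0$, we call the vector $h=a_n-a_m$ of an $\eta$-fluctuation a *chord* and write $\hat h:=h/\|h\|$. It is *parallel* to a unit vector $\xi$ if $\|\hat h-\xi\|\le\frac14$ or $\|\hat h+\xi\|\le\frac14$. For a finite interval $J$, let $W(J)$ be the largest total length of non-overlapping chords in $J$. Let $W(J,\xi)$ be the same quantity for chords not parallel to $\xi$. Finally, we use the seminorms

$$V_N(w):=\sum_{n<N}|\langle a_{n+1}-a_n,w\rangle|.$$

## 3. Fluctuations of Tseng's algorithm with errors and variable step sizes

Let $A:\mathcal H\to2^{\mathcal H}$ be maximally monotone and let $B:\mathcal H\to\mathcal H$ be monotone and $\frac1\beta$-Lipschitzian. Then $M:=A+B$ is maximally monotone, and we assume that it has a zero $x^*$. Let $k\ge2$, $b\ge\beta$ and $(\gamma_n)\subseteq[\frac1k,(1-\frac1k)\beta]$. We consider

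$$z_n:=J_{\gamma_nA}(x_n-\gamma_nBx_n),\qquad x_{n+1}:=z_n-\gamma_n(Bz_n-Bx_n)+e_n,\tag{$*$}$$

where $E:=\sum_n\|e_n\|<\infty$. The scheme of [4, 10] has a summable error in each of its three operator evaluations. It generates the same sequences $(x_n)$, since these errors combine into one summable error [10, Lemma 3.2]. By [4, Theorem 2.5], $(x_n)$ converges weakly to a zero of $M$.

Throughout, we fix $R>0$ with $R\ge\|x_0-x^*\|+E$ and translate so that $x^*=0$. The letter $C$ and the symbol $\lesssim$ refer to constants depending only on $k$ and $b$. Unless stated otherwise, the notions of Section 2 refer to $(x_n)$. We define

$$u_n:=\gamma_n^{-1}(x_n-z_n)+Bz_n-Bx_n\in Mz_n,\qquad x_n^+:=x_n-\gamma_nu_n=x_{n+1}-e_n,$$

as well as $r_n:=\|x_n-z_n\|$ and $\delta_n:=r_n^2+R\|e_n\|$. The Lipschitz condition gives

$$\|x_n^+-z_n\|\le(1-\tfrac1k)r_n,\qquad\gamma_n\|u_n\|\le2r_n.$$

This is the interpretation of Tseng's step as an inexact proximal step, due to Solodov and Svaiter [14]. For real $T>0$, we use the following sets of approximate zeros, which decrease with $T$:

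$$Z_T:=\{y\mid\|y\|\le R\text{ and }\|v\|\le R/T\text{ for some }v\in My\}.$$

### 3.1. Basic lemmas

**Lemma 3.1.** *For all $y\in\mathcal H$ and $n\in\mathbb N$,*

$$\|x_{n+1}-y\|^2-\|x_n-y\|^2\le-\frac{r_n^2}{k}+2\gamma_n\langle u_n,y-z_n\rangle+2\|e_n\|\|x_{n+1}-y\|.\tag{3}$$

*Further, $\|x_n\|+\sum_{i\ge n}\|e_i\|\le R$, $\sum_n\delta_n\lesssim R^2$ and $\|z_n\|\lesssim R$.*

*Proof.* We have

$$\|x_n^+-y\|^2-\|x_n-y\|^2=\|x_n^+-z_n\|^2-r_n^2+2\gamma_n\langle u_n,y-z_n\rangle$$

and $\|x_{n+1}-y\|^2-\|x_n^+-y\|^2\le2\langle e_n,x_{n+1}-y\rangle$. This gives (3). As $\langle u_n,z_n\rangle\ge0$, the choice $y=0$ gives $\|x_n^+\|\le\|x_n\|$ and hence the first bound. Summing (3) for $y=0$ gives $\sum_nr_n^2\le3kR^2$, and the other bounds follow. □

In particular, every tail of $(*)$ satisfies our assumptions with the same $R$. The next lemma adapts the classical argument that a sequence which is Fejér monotone with respect to a ball has finite length (see [3, Chapter 5]).

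**Lemma 3.2.** *Let $\lambda\ge0$ and $\|y\|,\|y'\|\le2R$. If $\langle u_n,y-z_n\rangle,\langle u_n,y'-z_n\rangle\le\lambda$ for all $n$, then $V_N(y-y')\lesssim R^2+N\lambda$. In particular, $V_N(y-y')\lesssim(1+N/T)R^2$ for $y,y'\in Z_T$.*

*Proof.* By (3), the increments of $\|x_n-y\|^2\in[0,9R^2]$ are at most $2b\lambda+6R\|e_n\|$. So its total variation on $[0;N]$ is $\lesssim R^2+N\lambda$, and likewise for $y'$. The increments of the two sequences differ by $2\langle x_{n+1}-x_n,y'-y\rangle$, which proves the first claim. For $y\in Z_T$ with witness $v$, we have $\langle u_n,y-z_n\rangle\le\langle v,y-z_n\rangle\lesssim R^2/T$. □

**Lemma 3.3.** *Fix $m$ and put $y_m:=x_m$, $y_{i+1}:=J_{\gamma_iM}y_i$ and $v_i:=(y_i-y_{i+1})/\gamma_i$. For $l\ge1$ and $n=m+l$,*

$$\|x_n-y_n\|^2+l\|v_{n-1}\|^2\lesssim\sum_{i=n-l}^{n-1}\delta_i,\tag{4}$$

$$\sum_{i=n}^{n+l-1}\delta_i\lesssim\sum_{i=n-l}^{n-1}\delta_i+RE.\tag{5}$$

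*Proof.* By (1), $\|y_i\|\le R$ and $\|v_i\|$ is nonincreasing. Put $s_i:=\gamma_i\|v_i\|$ and $D_i:=\|x_i-y_i\|^2$. Expanding the squares and using $v_i\in My_{i+1}$, we get

$$\begin{aligned}\|x_i^+-y_{i+1}\|^2-D_i&=\|x_i^+-z_i\|^2-\|x_i-z_i-\gamma_iv_i\|^2-2\gamma_i\langle u_i-v_i,z_i-y_{i+1}\rangle\\&\le-r_i^2/k+2r_is_i-s_i^2.\end{aligned}$$

Hence

$$D_{i+1}-D_i\le\min\Big\{2r_i^2-\frac{s_i^2}2,\ 2ks_i^2-\frac{r_i^2}{2k}\Big\}+4R\|e_i\|.$$

Summing the first alternative over $[m;n-1]$ gives (4). Summing the second over $[n;n+l-1]$ bounds the left side of (5) by $C(D_n+l\|v_{n-1}\|^2+RE)$. So (5) follows from (4). □

We iterate (5) by Widman's hole-filling argument [15].

**Lemma 3.4.** *There is a constant $C_1$, depending only on $k,b$, with the following property. If $0<\rho\le R$, $E\le\rho^2/(C_1R)$, $T\ge1$ is an integer and $n\ge(2R/\rho)^{C_1}T^2$, then $\|x_n-y\|\le\rho$ for some $y\in Z_T$.*

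*Proof.* Put $S(l):=\sum_{i=n-l}^{n-1}\delta_i$. For $2l\le n$, inequality (5) at the index $n-l$ reads $S(l)\le C(S(2l)-S(l)+RE)$. Thus $S(l)\le\vartheta(S(2l)+RE)$ with $\vartheta:=C/(C+1)<1$. It follows that

$$S(T^2)\lesssim\vartheta^jR^2+RE\qquad\text{for }j:=\lfloor C_1\log_2(2R/\rho)\rfloor.$$

If $C_1$ is large enough, (4) with $l=T^2$ now gives $\|x_n-y_n\|^2+T^2\|v_{n-1}\|^2\le\rho^2$. Take $y:=y_n$. □

The next lemma shows that oscillation along one direction requires a comparable amount of motion in other directions.

**Lemma 3.5.** *Let $0<\varepsilon\le R$, take the threshold $\eta:=\varepsilon/70$, and assume $6RE\le\eta^2$. For every finite interval $J$ and unit vector $\xi$,*

$$\varepsilon\,\mathrm{fl}_\varepsilon(J)\lesssim R+W(J,\xi)+\frac1\varepsilon\sum_{n\in J}r_n^2.$$

*Proof.* Let $t_0:=\min J$. As long as possible, let $t_{i+1}$ be the least $n>t_i$ in $J$ with $\|x_n-x_{t_i}\|\ge\eta$. Put $c_i:=x_{t_i}$, $h_i:=c_{i+1}-c_i$ and $I_i:=[t_i;t_{i+1}-1]$. Then $\eta\le\|h_i\|\le2\eta+2\max_{I_i}r_n$. Call step $i$ *regular* if $r_n\le\eta$ on $I_i$. Regular steps have length at most $4\eta$, and the others have total length at most $4\eta^{-1}\sum_Jr_n^2$.

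Let $\Gamma_i:=\sum_{I_i}\gamma_n$ and $\bar z_i:=\Gamma_i^{-1}\sum_{I_i}\gamma_nz_n$. For regular $i$ we have $\|\bar z_i-c_i\|\le2\eta$. For regular $i,j$, summing $\gamma_n\gamma_m\langle u_n-u_m,z_n-z_m\rangle\ge0$ over $I_i\times I_j$ gives

$$\Gamma_j\sum_{n\in I_i}\gamma_n\langle u_n,z_n-\bar z_j\rangle+\Gamma_i\sum_{m\in I_j}\gamma_m\langle u_m,z_m-\bar z_i\rangle\ge0.$$

If the first sum is nonnegative, then (3) yields

$$\|c_{i+1}-\bar z_j\|^2-\|c_i-\bar z_j\|^2\le6RE\le\|h_i\|^2,$$

and so $\langle h_i,c_i-\bar z_j\rangle\le0$. The other case is symmetric. Therefore

$$\min\{\langle\hat h_i,c_i-c_j\rangle,\langle\hat h_j,c_j-c_i\rangle\}\le2\eta.\tag{6}$$

Call a regular step *upward* if $\|\hat h_i-\xi\|\le\frac14$ and *downward* if $\|\hat h_i+\xi\|\le\frac14$. Put $\phi(w):=\langle\xi,w\rangle+\|w\|/4$. For upward $i$ and downward $j$, both terms in (6) are at least $-\phi(c_j-c_i)$. Hence $\phi(c_j-c_i)\ge-2\eta$. Define

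$$\Phi(x):=\min\{\phi(x-c)\mid c=-R\xi\text{ or }c=c_i\text{ with }i\text{ upward}\}.$$

This function is $\frac54$-Lipschitzian and satisfies $|\Phi(x_n)|\le3R$. We have $\Phi(c_i)\le0$ for upward $i$ and $\Phi(c_j)\ge-2\eta$ for downward $j$. It also inherits from $\phi$ the property

$$\Phi(x+h)\ge\Phi(x)+\|h\|/2\qquad\text{whenever }\|\hat h-\xi\|\le\tfrac14.\tag{7}$$

So $\Phi$ increases along an upward step and ends at a value at most $5\eta$. It decreases along a downward step and ends at a value at least $-7\eta$. Thus neither of the functions $\Phi_\pm:=\max\{\pm\Phi-7\eta,0\}$ increases along such steps. Every other step is irregular or not parallel to $\xi$. Consequently, the total variation of $\Phi_+-\Phi_-$ along $(c_i)$ is

$$\lesssim R+W(J,\xi)+\eta^{-1}\sum_{n\in J}r_n^2.$$

Now take a non-overlapping family of $\varepsilon$-fluctuations in $J$. At most $W(J,\xi)/\varepsilon$ of them are not parallel to $\xi$. Along each of the others, $\Phi$ changes by at least $35\eta$, by (7). Replace each of their indices by the last $t_i$ not exceeding it. This keeps the pairs non-overlapping and moves each point by less than $\eta$. Since $|\Phi-(\Phi_+-\Phi_-)|\le7\eta$, the function $\Phi_+-\Phi_-$ changes by at least $(35-\frac52-14)\eta\ge\varepsilon/4$ along each new pair. The claim follows. □

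The last lemma selects the windows. It concerns arbitrary sequences.

**Lemma 3.6.** *Let $(a_n)_{n\le N}$ lie in a Hilbert space of dimension $d$, and let $\eta,K>0$. Let $\psi:\mathbb N\to\mathbb R$ be increasing with $\psi(0)=0$ and $\psi(T)\ge T$. Assume that for every integer $T\ge1$ and every chord $h$ with both indices at least $\psi(T)$, there is $w$ with*

$$\|w-\hat h\|\le\frac1{64\sqrt d},\qquad V_T(w)\le K.\tag{8}$$

*Then, for $\nu\in\{1,2\}$, the set $[0;N]$ is covered by at most $\lfloor d/\nu\rfloor$ sets $[T,\psi(T))$ with $T\ge1$ and at most $d+1$ disjoint intervals $J_i$ such that*

1. *if $\nu=1$, then $\sum_iW(J_i)\le2^{11}dK$;*
2. *if $\nu=2$, then $\sum_iW(J_i,\xi_i)\le2^{11}dK$ for some unit vectors $\xi_i$.*

*Proof.* For $T=0$, (8) holds with $w=\hat h$. We maintain an index $t$ and an orthonormal set $O$ with $V_t(o)\le32K$ for all $o\in O$, starting from $t=N$ and $O=\emptyset$. Call a chord *fresh* if $\sum_{o\in O}|\langle\hat h,o\rangle|\le\frac1{64}$.

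Let $m$ be the largest index such that $[m;t]$ contains a fresh chord $h$ (if $\nu=1$), or two fresh chords $h,h'$ with $h'$ not parallel to $\hat h$ (if $\nu=2$). If there is no such $m$, keep the interval $[0;t]$ and stop. Otherwise keep $[m+1;t]$, let $T$ be the largest integer with $\psi(T)\le m$, and discard $[T+1;m]\subseteq[T+1,\psi(T+1))$.

We now enlarge $O$. Take $w$ as in (8). Then $\sum_O|\langle w,o\rangle|\le\frac1{32}$, so $w_\perp:=w-\sum_O\langle w,o\rangle o$ satisfies

$$\|w_\perp-\hat h\|\le\tfrac1{16},\qquad V_T(w_\perp)\le2K.$$

If $\nu=2$, define $w'_\perp$ from $h'$ in the same way. As $|\langle\hat h,\hat h'\rangle|\le1-\frac1{32}$, we have $\|\alpha\hat h+\alpha'\hat h'\|\ge(|\alpha|+|\alpha'|)/8$ for all reals $\alpha,\alpha'$. Hence

$$\|\alpha w_\perp+\alpha'w'_\perp\|\ge(|\alpha|+|\alpha'|)/16.$$

For $\nu=1$ the same holds with $\alpha'=0$. So these vectors span a $\nu$-dimensional space orthogonal to $O$ in which every unit vector has $V_T\le32K$. Add an orthonormal basis of this space to $O$ and continue with $t:=T$. This can happen at most $\lfloor d/\nu\rfloor$ times.

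Let the $J_i$ be the kept intervals, with freshness referring to the set $O$ at the moment when $J_i$ was kept. If $\nu=1$, no chord in $J_i$ is fresh. If $\nu=2$, all fresh chords in $J_i$ are parallel to one vector $\xi_i$. So every chord counted in the conclusion satisfies $\|h\|\le64\sum_O|\langle h,o\rangle|$. A vector $o$ added with index $T$ occurs only for chords inside $[0;T]$. It therefore contributes at most $64V_T(o)\le2^{11}K$ in total. □

### 3.2. Fluctuation bounds in finite dimension

**Theorem 3.7.** *There is a constant $C$, depending only on $k,b$, such that the following holds. Let $\dim\mathcal H=d<\infty$ and $0<\varepsilon\le R$, and let $n_0$ satisfy $\sum_{n\ge n_0}\|e_n\|\le\varepsilon^2/(CdR)$. Then $(x_{n_0+n})_n$ has at most $CdR^2/\varepsilon^2$ $\varepsilon$-fluctuations outside $\lfloor d/2\rfloor$ $\Lambda$-windows, where $\Lambda:=(2dR/\varepsilon)^C$.*

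*Proof.* Passing to a tail, assume $n_0=0$. Put $\eta:=\varepsilon/70$, $\rho:=\eta/(128\sqrt d)$ and $\psi(T):=\Lambda T^2$. For large $C$, the assumptions on $E$ in Lemmas 3.4 and 3.5 hold, and $\Lambda\ge(2R/\rho)^{C_1}$.

Let $h=x_n-x_m$ be a chord with $m,n\ge\psi(T)$. Lemma 3.4 gives $y,y'\in Z_T$ within $\rho$ of $x_n,x_m$, respectively. By Lemma 3.2, $w:=(y-y')/\|h\|$ satisfies (8) with $K\lesssim R^2/\varepsilon$.

As $(x_n)$ converges, there is $N$ such that no $\varepsilon$-fluctuation has both indices at least $N$. Apply Lemma 3.6 with $\nu=2$. The discarded sets lie in $\lfloor d/2\rfloor$ $\Lambda$-windows, and Lemma 3.5 gives

$$\varepsilon\sum_i\mathrm{fl}_\varepsilon(J_i)\lesssim dR+dK+R^2/\varepsilon\lesssim dR^2/\varepsilon.$$

The result follows from (2). □

Without errors one can take $n_0=0$. In general, $n_0$ is supplied by a Cauchy modulus for the error series, as in [10]. The case $B=0$, $\gamma_n=1$ covers the iterates of any firmly nonexpansive self-map of $\mathcal H$ with a fixed point.

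**Corollary 3.8.** *In the situation of Theorem 3.7, let $F:=\lceil CdR^2/\varepsilon^2\rceil$ and $g:\mathbb N\to\mathbb N$. Let $G$ be the $(F+1)$-fold iterate of $n\mapsto n+g(n)+1$, and let $\Psi(n):=\lceil\Lambda\rceil G(n)^2$. Then*

$$\exists n\le G\big(\Psi^{(\lfloor d/2\rfloor)}(n_0)\big)\ \forall i,j\in[n;n+g(n)]\ (\|x_i-x_j\|<\varepsilon).$$

*If $g(n)\le(n+1)^a$ with $0\le a<1$, then for fixed $a,d,k,b$ this bound is polynomial in $R/\varepsilon$ and $n_0$.*

*Proof.* For $m\ge n_0$, the set $[m;G(m)-1]$ consists of $F+1$ intervals $[n;n+g(n)]$. If each contains an $\varepsilon$-fluctuation, then one meets a shifted window $[n_0+T,n_0+\Lambda T^2]$. That window ends before $\Psi(m)$. Starting from $m=n_0$ and restarting at $\Psi(m)$, this happens at most $\lfloor d/2\rfloor$ times. For the last claim, concavity gives $(G(n)+1)^{1-a}\le(n+1)^{1-a}+2(F+1)$. □

For comparison, the rate in [10, Theorem 3.13] iterates a function growing like $g(n)^4$ a number of times of order $\varepsilon^{-d}$. It is doubly exponential already for $g(n)=\lfloor\sqrt{n+1}\rfloor$.

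### 3.3. Optimality

Both examples below have $e_n=0$, $\gamma_n=1$ and $k=b=\beta=2$. The first uses rotations, which are the familiar worst case for residuals of the proximal point method [7].

**Proposition 3.9.** *Let $s\ge1$ mutually orthogonal planes in $\mathcal H$ be given. Let $\varepsilon\le R/(2\sqrt s)$, let $F\in\mathbb N$, and let $\psi:\mathbb N\to\mathbb N$ be nondecreasing. There is an instance of $(*)$, with $A=0$ and $B$ linear and skew, which has more than $F$ $\varepsilon$-fluctuations outside any $s-1$ intervals $[T,\psi(T)]$. If $\psi(T)=o(T^2)$, the same holds for $s$ intervals. Both statements also hold for $(\Pi x_n)$, where $\Pi$ is any orthogonal projection whose range contains a line of each plane.*

*Proof.* Put $D:=8(F+1)$ and choose integers $D\le N_1<\dots<N_s$ with $N_{j+1}>\psi(DN_j)$. Identify the $j$-th plane with $\mathbb C$. There, let $B$ be multiplication by $\mathrm i\omega$ with $\omega=1/N_j$, and let $x_0$ have the component $R/\sqrt s$. On the orthogonal complement of the planes, let both vanish.

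In the $j$-th plane, $(*)$ is multiplication by $\lambda=1-\omega^2-\mathrm i\omega$. We have $|\lambda|^n\ge\frac12$ for $n\le N_j^2$, and $\omega\le|\arg\lambda|\le2\omega$. So on each interval $[n;n+7N_j]\subseteq[0;N_j^2]$ the orbit makes a full turn in angular steps of at most $\frac14$. Its projection onto any line of the plane thus has an $\varepsilon$-fluctuation there.

Suppose that at most $F$ fluctuations remain outside intervals with left ends $T_1\le T_2\le\cdots$. We show inductively that $T_j$ exists and $T_j\le DN_j$ for $j\le s$. Indeed, $[N_j;DN_j]$ contains $F+1$ non-overlapping fluctuations and lies beyond the first $j-1$ intervals, so it meets another one. Hence at least $s$ intervals are needed. If there are exactly $s$, all of them end by $\psi(DN_s)$. When $\psi(T)=o(T^2)$ we can choose $N_s$ with $\psi(DN_s)+DN_s\le N_s^2$, and then $F+1$ fluctuations remain. □

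The second example travels along a sphere through successive orthogonal subspaces, a device familiar from Baillon's counterexample [2]. It fits two long spirals into every three dimensions.

**Proposition 3.10.** *There is an absolute constant $c_0>0$ such that the following holds. Let $d\ge9$, $0<\varepsilon\le R/100$, and let $\psi:\mathbb N\to\mathbb N$ be nondecreasing. There is an instance of $(*)$ in $\mathbb R^d$ with $B=0$ which has at least $c_0dR^2/\varepsilon^2$ $\varepsilon$-fluctuations outside any $\lfloor d/2\rfloor$ intervals $[T,\psi(T)]$.*

*Proof.* By scaling, let $R=1$.

*Step 1: a curve.* We construct a continuous curve $Y$ on the unit sphere, made of finitely many smooth arcs, such that

- (a) $\langle\dot Y(t),Y(t')\rangle+\langle Y(t),\dot Y(t')\rangle\ge0$ if $t,t'$ belong to the same arc;
- (b) $\langle\dot Y(t),Y(t')\rangle\ge0$ if $t'$ belongs to a later arc than $t$.

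For orthonormal $f_1,f_2,p$ and parameters $0<\theta\le1$, $0<\varphi\le\pi/4$, consider the spiral with pole $p$,

$$S(s):=\cos(\theta s)\,p-\sin(\theta s)(\cos s\,f_1+\sin s\,f_2),$$

traversed from $s=\varphi/\theta$ down to $s=0$. The expression in (a) equals $\theta\sin(\theta(s+s'))(1-\cos(s-s'))\ge0$. With $\sigma:=\sin(\theta s)$, the velocity $v=-S'(s)$ satisfies $\langle v,p\rangle=\theta\sigma\ge0$ and $\|v\|^2=\theta^2+\sigma^2$. Moreover,

$$\|v\|-\langle v,f_1\rangle\le2\sigma+\theta(1-\cos\theta s)+\theta\cos(\theta s)(1-\cos s)\le4\sigma.$$

Here we used $1-\cos s\le s$, as well as $1-\cos x\le\sin x$ and $x\cos x\le\sin x$ on $[0,\pi/2]$.

Take $\lfloor d/3\rfloor$ mutually orthogonal three-dimensional subspaces. In each, first run a spiral with $\varphi=\pi/4$ and $\theta=4\tan\alpha$, where $\alpha:=8\varepsilon$. For $p':=\cos\alpha\,p+\sin\alpha\,f_1$, the estimates above give $\langle v,p'\rangle\ge\|v\|\sin\alpha$. So $\langle v,y\rangle\ge0$ for every $y$ within angle $\alpha$ of $p'$. Continue from $p$ with a second spiral in the same subspace, having pole $p'$, $\varphi=\alpha$ and a small parameter $\theta'$. Then follow a quarter circle from $p'$ to the starting point in the next subspace, if there is one.

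The quarter circles satisfy (a) with equality. Property (b) holds for the first spiral by the choice of $p'$, and for the second because its velocity has nonnegative inner product with $p'$. It holds for the quarter circle because later arcs are orthogonal to $p'$, and their components in the next subspace lie in the cone over a cap of angular radius $\pi/4$ containing the starting point there.

While the polar angle of a first spiral is at least $\pi/8$, parameter increments of $20\varepsilon$ give displacements of at least $2\sin(\pi/8)\sin(10\varepsilon)\ge6\varepsilon$. Since $\theta\le33\varepsilon$, we obtain $q:=\lfloor1/(2000\varepsilon^2)\rfloor\ge5$ consecutive pieces with such displacements. For small $\theta'$, a second spiral makes $q$ half-turns at polar angle at least $\alpha/2$. These pieces have displacements of at least $2\sin(4\varepsilon)\ge6\varepsilon$.

*Step 2: an operator.* Let $Y$ be parametrized on $[0,t^*]$. Put $X(t):=\mathrm e^{-\kappa t}Y(t)$, with $\kappa>0$ so small that $\|X-Y\|\le\varepsilon$. By (a) and $\dot Y\perp Y$, the pairs $(X(t),-\dot X(t))$ of any one arc form a monotone set. If $t<t'$ lie in different arcs, (b) gives

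$$\langle\dot X(t),X(t')-X(t)\rangle\ge\kappa\mathrm e^{-\kappa t}(\mathrm e^{-\kappa t}-\mathrm e^{-\kappa t'})\ge\kappa^2\mathrm e^{-2\kappa t^*}(t'-t),$$

whereas $|\langle\dot X(t'),X(t')-X(t)\rangle|\le\sup\|\dot X\|^2\,(t'-t)$. So for speeds $\omega_i>0$ with sufficiently small ratios $\omega_{i+1}/\omega_i$, the pairs $(X(t),-\omega_i\dot X(t))$, with $t$ interior to the $i$-th arc, together form a monotone set. It remains monotone after adding $(0,0)$, as $\langle-\dot X,X\rangle\ge0$. Let $A$ be a maximally monotone extension.

*Step 3: the iterates.* Let $\tilde X$ traverse the $i$-th arc of $X$ at parameter speed $\omega_i$, and let $x_0:=X(0)$. Let $\zeta$ interpolate $(x_n)$ affinely. Since $u_n\in Ax_{n+1}$, for almost every $t\in(n,n+1)$ in the domain of $\tilde X$ we have

$$\frac{\mathrm d}{\mathrm dt}\|\zeta-\tilde X\|^2\le-2(n+1-t)\langle u_n+\dot{\tilde X},u_n\rangle\le\tfrac12\|\dot{\tilde X}\|^2.$$

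The integral of the right side is at most $\omega_1\int\|\dot X\|^2$. So for small $\omega_1$ we have $\|x_{\lfloor t\rfloor}-\tilde X(t)\|\le\varepsilon$ throughout, and each piece from Step 1 gives an $\varepsilon$-fluctuation of $(x_n)$.

Choose the speeds successively so small that, if a spiral begins at time $t$, its first piece ends after $\psi(\lceil t\rceil)+1$. Count only the other $q-1$ pieces. An interval $[T,\psi(T)]$ then meets the counted pieces of at most one spiral. Hence at least $2\lfloor d/3\rfloor-\lfloor d/2\rfloor\ge(d-8)/6\ge d/54$ spirals keep $q-1$ fluctuations each. □

## 4. Applications to the primal-dual method

Let $\mathcal H=\mathcal H_1\oplus\mathcal H_2$, with orthogonal projections $P_j$ and dimensions $d_j\ge1$. On $\mathcal H_j$, let $A_j$ be maximally monotone and let $B_j$ be monotone and Lipschitzian. Let $L:\mathcal H_1\to\mathcal H_2$ be bounded, linear and nonzero. After collecting the dual spaces into $\mathcal H_2$ and absorbing constant shifts into the operators, the problem of [5] is to solve

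$$0\in A_1x+B_1x+L^*(A_2^{-1}\Box B_2^{-1})(Lx)$$

together with its dual. The method of [5] is the iteration $(*)$ for

$$A:=A_1\times A_2,\qquad B(x,v):=(B_1x+L^*v,\ B_2v-Lx);$$

see also [10, Section 4]. Thus $P_1x_n$ is the primal iterate and $P_2x_n$ is the dual iterate. We keep all assumptions of Section 3. In finite dimension, Theorem 3.7 applies with $\lfloor(d_1+d_2)/2\rfloor$ windows.

Call the problem *variational* if $A_j+B_j=\partial f_j$ for proper lower semicontinuous convex functions $f_1,f_2$. This includes the convex minimization problems of [5]. In that case put $\mathcal L(x,v):=f_1(x)+\langle Lx,v\rangle-f_2(v)$. For $u\in Mz$ and $u'\in Mz'$, compare $\mathcal L(z)$ and $\mathcal L(z')$ with $\mathcal L(P_1z'+P_2z)$, using convexity in the first variable and concavity in the second. This gives

$$\mathcal L(z)-\mathcal L(z')\le\langle P_1u,z-z'\rangle+\langle P_2u',z'-z\rangle.\tag{9}$$

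We use the variational assumption only through (9). Replacing $\mathcal L$ by $-\mathcal L$ shows that the two components play symmetric roles.

### 4.1. Fluctuation bounds for one finite-dimensional component

**Theorem 4.1.** *There is a constant $C$, depending only on $k,b$, such that the following holds. Let the problem be variational and let $d_j<\infty$ for one $j\in\{1,2\}$, the other space being arbitrary. Let $0<\varepsilon\le R$ and $\sum_{n\ge n_0}\|e_n\|\le\varepsilon^2/(Cd_jR)$. Then $(P_jx_{n_0+n})_n$ has at most $Cd_jR^2/\varepsilon^2$ $\varepsilon$-fluctuations outside $d_j$ $\Lambda$-windows, where $\Lambda:=(2d_jR/\varepsilon)^C$.*

*Proof.* Assume $n_0=0$. Let $y,y'\in Z_T$ and $y'':=P_1y'+P_2y$. Add (9) for the three pairs $(z_n,y')$, $(y',y)$ and $(y,z_n)$. The left sides cancel, and each term containing a witness for $y$ or $y'$ is $\lesssim R^2/T$. Hence $\langle u_n,y''-z_n\rangle\lesssim R^2/T$. Since $y''-y=P_1(y'-y)$ and $y'-y''=P_2(y'-y)$, Lemma 3.2 gives

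$$V_T(P_j(y-y'))\lesssim R^2.$$

Now let $a_n:=P_jx_n$, $\eta:=\varepsilon$, $\rho:=\varepsilon/(128\sqrt{d_j})$ and $\psi(T):=\Lambda T^2$. For a chord $h=a_n-a_m$ with $m,n\ge\psi(T)$, Lemma 3.4 gives $y,y'\in Z_T$ within $\rho$ of $x_n,x_m$. Then $w:=P_j(y-y')/\|h\|$ satisfies (8) in $\mathcal H_j$ with $K\lesssim R^2/\varepsilon$. The sequence $(a_n)$ converges, and $\varepsilon\,\mathrm{fl}_\varepsilon(J)\le W(J)$. So Lemma 3.6 with $\nu=1$ and (2) give the result. □

### 4.2. Fluctuation bounds for the primal-dual pair

We now show that the windows of one component also serve the other. While one component is nearly at rest, the quadratic waiting time in Lemma 3.4 becomes linear.

**Lemma 4.2.** *Let the problem be variational, $0<\rho\le R$ and $n\ge1$. Assume that $\sum_{i<n}\delta_i\le\rho^2$ and that $\|P_2(x_i-x_0)\|\le\rho$ for all $i\le n$. Then $\operatorname{dist}(x_n,Z_T)\lesssim\rho$ for $T:=n\rho^4/R^4$.*

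*Proof.* Put $\tau_i:=\sum_{j<i}\gamma_j$ and $t:=\tau_n$. On $[\tau_i,\tau_{i+1})$, let $z(s):=z_i$ and $u(s):=u_i$, and let $X(s)$ interpolate affinely between $x_i$ and $x_{i+1}$. There we have $\dot X=-u_i+e_i/\gamma_i$, $\|u_i\|\lesssim r_i$ and $\|X-z\|\le r_i+\|e_i\|\le2\rho$. Let $\Pi\in\{P_1,P_2,\mathrm{Id}\}$, $\|y\|\lesssim R$ and $0\le s_1\le s_2\le t$. Writing $z-y=(z-X)+(X-y)$ and using $\sum_{i<n}\delta_i\le\rho^2$, we obtain

$$2\int_{s_1}^{s_2}\langle\Pi u,z-y\rangle\,\mathrm ds\le\|\Pi(X(s_1)-y)\|^2-\|\Pi(X(s_2)-y)\|^2+C\rho^2.\tag{10}$$

Also, $\|P_2(X(s)-z(s'))\|\le3\rho$ for all $s,s'$.

For $0<\ell\le t/2$, let $\Omega$ be the set of $(s,s')\in[0,t)^2$ such that $s-s'$, taken modulo $t$, lies in $[0,\ell]$. All horizontal and vertical sections of $\Omega$ have measure $\ell$ and consist of at most two intervals. So the values of $\mathcal L$ cancel when we integrate (9) over $\Omega$, and

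$$0\le\iint_\Omega\Big(\langle P_1u(s),z(s)-z(s')\rangle+\langle P_2u(s'),z(s')-z(s)\rangle\Big)\,\mathrm ds\,\mathrm ds'.$$

By (10), the integral of the second term in $s'$ is $\lesssim\rho^2$ for each $s$. The integral of the first term in $s$ is at most $C\rho^2-\frac12\|P_1(X(s'+\ell)-z(s'))\|^2$ if $s'<t-\ell$, and is $\lesssim R^2$ otherwise. Together with the bound on the second component, this gives

$$\int_0^{t-\ell}\|X(s+\ell)-z(s)\|^2\,\mathrm ds\lesssim t\rho^2+\ell R^2.$$

Average this over $0<\ell\le\ell_0:=t\rho^2/(2R^2)$. We find $s<t/2$ with

$$\frac1{\ell_0}\int_0^{\ell_0}\|X(s+\ell)-z(s)\|^2\,\mathrm d\ell\lesssim\rho^2.$$

Let $m<n$ be such that $s\in[\tau_m,\tau_{m+1})$, and let $\bar z$ be the mean of $z$ over $[s,s+\ell_0]$. Then $\|\bar z-x_m\|\lesssim\rho$.

By (1), $y:=J_{TM}x_m$ lies in $Z_T$. Monotonicity and (10) give

$$\frac{\ell_0}T\langle x_m-y,\bar z-y\rangle\le\int_s^{s+\ell_0}\langle u,z-y\rangle\lesssim R^2.$$

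Since $TR^2/\ell_0=2n\rho^2/t\le2k\rho^2$, we get $\|x_m-y\|^2\lesssim\rho\|x_m-y\|+\rho^2$. Thus $\operatorname{dist}(x_m,Z_T)\lesssim\rho$.

Finally, let $(y_i)$ be the sequence of Lemma 3.3 started at $x_m$. The resolvents of $M$ are nonexpansive and map $Z_T$ into itself by (1). So $\operatorname{dist}(y_n,Z_T)\lesssim\rho$, while $\|x_n-y_n\|\lesssim\rho$ by (4). □

**Theorem 4.3.** *There is a constant $C$, depending only on $k,b$, such that the following holds. Let the problem be variational with $d:=d_1+d_2<\infty$. Let $0<\varepsilon\le R$ and $\sum_{n\ge n_0}\|e_n\|\le\varepsilon^2/(Cd^2R)$. Then $(x_{n_0+n})_n$ has at most $Cd^5R^8/\varepsilon^8$ $\varepsilon$-fluctuations outside $\min\{d_1,d_2\}$ $\Lambda$-windows, where $\Lambda:=(2dR/\varepsilon)^C$.*

*Proof.* Assume $n_0=0$ and, by symmetry, $d_2\le d_1$. Put $\Theta:=dR^2/\varepsilon^2$ and $\rho:=c\varepsilon/\sqrt d$, where $c\in(0,1]$ is small and depends only on $k,b$. For large $C$, Theorem 4.1 applies with precision $\rho$. It gives $d_2$ $\Lambda$-windows outside which $(P_2x_n)$ has $\lesssim d\Theta$ $\rho$-fluctuations.

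The complement of these windows consists of at most $d_2+1$ intervals. Cut each of them from left to right into maximal blocks such that, if $a$ is the first index of a block, all its indices $n$ satisfy

$$\|P_2(x_n-x_a)\|\le\rho,\qquad\sum_{a\le i<n}\delta_i\le\rho^2.$$

At each cut, either the first indices of the two adjacent blocks form a $\rho$-fluctuation of $(P_2x_n)$, or the sum of $\delta_i$ over the earlier block exceeds $\rho^2$. So there are $\lesssim d\Theta$ blocks.

Consider a finite initial segment of a block, reindexed to start at $0$, and take the threshold $\eta:=\varepsilon$. Let $T\ge1$, and let $h=x_n-x_m$ be a chord with $m,n\ge T$. Lemma 4.2 gives $y,y'\in Z_{T\rho^4/R^4}$ at distance $\lesssim\rho$ from $x_n,x_m$. For small $c$, Lemma 3.2 shows that $w:=(y-y')/\|h\|$ satisfies (8) with

$$K\lesssim\frac{R^6}{\rho^4\varepsilon}\lesssim\frac{\Theta^2R^2}\varepsilon.$$

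Apply Lemma 3.6 with $\nu=1$ and $\psi(T):=T$. The discarded sets $[T,T)$ are empty, so by (2) the block has $\lesssim d+dK/\varepsilon\lesssim\Theta^3$ fluctuations. Another use of (2) gives $\lesssim d\Theta^4$ fluctuations in total. □

**Remark 4.4.** The numbers of windows in this section are optimal. Every skew linear map on $\mathcal H$ has the form $(x,v)\mapsto(B_1x+L^*v,B_2v-Lx)$ with skew $B_1,B_2$. In Proposition 3.9, let the first plane be spanned by a primal and a dual vector, so that $L\neq0$. Taking $s=\lfloor(d_1+d_2)/2\rfloor$ shows that general monotone operators need this many windows. If instead $s=\min\{d_1,d_2\}$ and every plane is spanned by a primal and a dual vector, then $B_1=B_2=0$ and the problem is variational. So the count in Theorem 4.3 cannot be lowered. Taking $\Pi=P_j$ shows the same for Theorem 4.1 whenever the other space has dimension at least $d_j$. We do not claim that the polynomial in Theorem 4.3 or the factors $\Lambda$ are optimal.

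## References

[1] J. Avigad and J. Rute. Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. *Ergodic Theory and Dynamical Systems*, 35:1009–1027, 2015.

[2] J.-B. Baillon. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *Journal of Functional Analysis*, 28:369–376, 1978.

[3] H.H. Bauschke and P.L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2nd edition, 2017.

[4] L.M. Briceño-Arias and P.L. Combettes. A monotone+skew splitting model for composite monotone inclusions in duality. *SIAM Journal on Optimization*, 21:1230–1250, 2011.

[5] P.L. Combettes and J.-C. Pesquet. Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators. *Set-Valued and Variational Analysis*, 20:307–330, 2012.

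[6] A. Freund and N. Pischke. Effective rates for continuous-time quasi-Fejér monotone dynamical systems. arXiv:2603.23708, 2026.

[7] G. Gu and J. Yang. Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. arXiv:1904.05495, 2019.

[8] R.L. Jones, I.V. Ostrovskii, and J.M. Rosenblatt. Square functions in ergodic theory. *Ergodic Theory and Dynamical Systems*, 16:267–305, 1996.

[9] U. Kohlenbach, L. Leuştean, and A. Nicolae. Quantitative results on Fejér monotone sequences. *Communications in Contemporary Mathematics*, 20:1750015, 2018.

[10] U. Kohlenbach and N. Pischke. Quantitative results for a Tseng-type primal-dual method for composite monotone inclusions. Preprint, 2025.

[11] U. Kohlenbach and P. Safarik. Fluctuations, effective learnability and metastability in analysis. *Annals of Pure and Applied Logic*, 165:266–304, 2014.

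[12] P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38:211–227, 1991.

[13] M. Neri, N. Pischke, and T. Powell. Generalized fluctuation bounds for stochastic algorithms in the presence of compactness. arXiv:2602.22741, 2026.

[14] M.V. Solodov and B.F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7:323–345, 1999.

[15] K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica*, 5:299–308, 1971.
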